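# Poincaré inequalities and convergence certificates for noisy contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence diagnostics for Markov chain Monte Carlo monitor a few moments, which in general cannot certify convergence. We show that they can for any sampler that alternates a 1-Lipschitz map with Gaussian noise, such as the unadjusted Langevin algorithm with a convex potential. Our main result bounds the Poincaré constant of each time-marginal in dimension $d$ by $C\log(2d)$ times the largest variance reached so far. This extends the logarithmic bound for the Kannan–Lovász–Simonovits problem to laws that need not be log-concave, generated by chains that need not be stationary, reversible or time-homogeneous. We deduce a plug-in test that certifies convergence in Wasserstein and total variation distance, and whose population version is passed within a polylogarithmic factor of the true convergence time.

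*Keywords:* Poincaré inequality, Kannan–Lovász–Simonovits problem, Wasserstein distance, Markov chain Monte Carlo, convergence diagnostics

## 1 Introduction

Since Gelman and Rubin (1992), the convergence of Markov chain Monte Carlo (MCMC) algorithms has usually been judged from the means and variances of replicate chains. These summaries are cheap, but they say nothing obvious about the distance to stationarity.

Papp and Sherlock (2022) estimate that distance directly, with centered plug-in estimators of the squared Wasserstein distance. Their upper bound is guaranteed when the current law is contractively transported to a reference law. The reference law is a late iterate, which is assumed to be stationary. They verify the first condition for Gaussian autoregressions, and they point out that the second exposes the method to pseudo-convergence. We ask when the output of a sampler can certify convergence with neither condition.

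We move the contraction assumption from the laws to the *sampler*, where it can be checked in advance. For such samplers we prove that the Poincaré constant of the time-marginal $\pi_t$ satisfies

$$C_P(\pi_t)\le C\log(2d)\,\max_{s\le t}\|\operatorname{Cov}(\pi_s)\|. \tag{1}$$

Up to the logarithm, a slow nonlinear feature therefore cannot develop unless some linear feature has had a large variance. For log-concave measures, this principle is the subject of the Kannan–Lovász–Simonovits (KLS) problem. The laws in (1) can be bimodal, and our proof uses no log-concavity. It reveals the driving noise backwards in time.

Section 2 describes the samplers and recalls earlier bounds. Section 3 states (1), a dimension-free companion and a stationary version. Section 4 derives convergence certificates, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Noisy contractions

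We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The 2-Wasserstein and total variation distances are $\mathcal W_2$ and $\mathrm{TV}$. The letters $c,C$ denote positive universal constants that may change from line to line. A *contraction* is a map with Lipschitz constant at most one.

**(A0)** The starting point $X_0\in\mathbb R^d$ is deterministic, and
$$X_t=F_t(X_{t-1})+\sqrt h\,\xi_t,\qquad t\ge1,$$
where $h>0$, the $F_t:\mathbb R^d\to\mathbb R^d$ are deterministic contractions, and the $\xi_t\sim\mathcal N_d(0,I)$ are independent.

We call such a chain a *noisy contraction*; these are the contractive noisy iterations of Feldman et al. (2018). Let $\pi_t$, $m_t$ and $\Sigma_t$ be the law, mean and covariance of $X_t$, and let
$$\sigma_t^2=\max_{s\le t}\|\Sigma_s\|,\qquad\text{so that}\qquad h\le\sigma_t^2\le th.$$

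### 2.1 Algorithmic aspects

The unadjusted Langevin algorithm (ULA) targeting $e^{-V}$ has $F_t(x)=x-\frac h2\nabla V(x)$. This is a contraction if $V$ is convex and $\nabla V$ is $(4/h)$-Lipschitz. Strong convexity is not required.

The class also contains:

- projected and proximal variants, observed just after the noise is added;
- implicit discretizations of non-reversible monotone drifts;
- deterministic schedules of convex potentials;
- stochastic gradient Langevin dynamics with smooth convex losses, given a minibatch sequence shared by all replicates.

A Gaussian initialization is obtained by taking the first few maps to be the identity.

### 2.2 Analytic aspects

The Poincaré constant $C_P(\mu)$ is the least $K$ such that $\operatorname{Var}_\mu f\le K\,\mathbb E_\mu\|\nabla f\|^2$ for all smooth compactly supported $f$. It is lower semicontinuous under weak convergence. For absolutely continuous $\mu$, the inequality extends to locally Lipschitz $f\in L^2(\mu)$. It also implies, for 1-Lipschitz $f$,
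$$\mu(|f-\mathbb E_\mu f|>u)\le Ce^{-cu/\sqrt K}; \tag{2}$$
see Bakry et al. (2014, Section 4.4).

Testing linear functions gives $C_P(\mu)\ge\|\operatorname{Cov}(\mu)\|$. Kannan et al. (1995) conjectured the reverse inequality, up to a constant, for log-concave $\mu$. Klartag (2023) proved it with a factor $\log(2d)$. That factor was recently removed (Bizeul et al., 2026, building on a criterion of Song and Zhang; see also Balasubramanian and Kasiviswanathan, 2026).

These results do not apply to noisy contractions, for which the standard bounds are $C_P(\pi_t)\le th$, and $C_P(\pi_t)\le h/(1-\lambda^2)$ if every map is $\lambda$-Lipschitz with $\lambda<1$. For the stationary law of ULA, a Poincaré inequality appears as an assumption in Vempala and Wibisono (2019), and tail bounds under convexity are proved in Altschuler and Talwar (2022). We know of no earlier bound of KLS type for this class.

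## 3 Poincaré inequalities from variances

Our main result controls the time-marginals.

**Theorem 1.** *Under Assumption (A0), the following hold for all $t\ge1$:*

*(i) $C_P(\pi_t)\le2\sigma_t\sqrt{th}$.*

*(ii) $C_P(\pi_t)\le C\sigma_t^2\log(2d)$.*

Part (i) is dimension-free. Part (ii) is uniform in time, and shows that $\max_{s\le t}C_P(\pi_s)$ equals $\sigma_t^2$ up to a factor $C\log(2d)$. At stationarity, no information about the past is needed.

**Theorem 2.** *Let $F$ be a contraction, and suppose that the kernel $P(x,\cdot)=\mathcal N_d(F(x),hI)$ has an invariant law $\pi_\infty$ with finite covariance $\Sigma_\infty$. Then*
$$\|\Sigma_\infty\|\le C_P(\pi_\infty)\le C\|\Sigma_\infty\|\log(2d).$$

The largest stationary variance therefore controls the autocorrelations of all observables.

**Corollary 1.** *In the setting of Theorem 2, let $\rho$ be the norm of $P$ on the mean-zero functions in $L^2(\pi_\infty)$. Then*
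$$\frac{c\,h}{\|\Sigma_\infty\|\log(2d)}\le1-\rho^2\le\frac h{\|\Sigma_\infty\|}.$$

Because the constants do not depend on $h$, the bounds pass to continuous time.

**Corollary 2.** *Let $\mathrm dX_t=b_t(X_t)\,\mathrm dt+\mathrm dB_t$ with $X_0$ deterministic. Suppose that $b$ is jointly continuous, uniformly Lipschitz in space, and satisfies $\langle b_t(x)-b_t(y),x-y\rangle\le0$. Then Theorem 1 holds for all real $t>0$, with $h=1$ and $\sigma_t^2=\sup_{s\le t}\|\operatorname{Cov}(X_s)\|$.*

### 3.1 Interpreting the bounds

Applying Theorem 2 to ULA with a smooth strongly convex potential and letting $h\to0$ recovers the bound of Klartag (2023). In that special case, the KLS theorem is stronger. The content of Theorems 1 and 2 is that the logarithmic bound needs only contraction and noise.

The maximum over the past in Theorem 1 cannot be dropped.

**Example 1.** Let $d=h=1$ and $X_0=0$. Take $k$ identity maps, followed by the projection onto $[-a,a]$. As $k\to\infty$, the law $\pi_{k+1}$ tends to $\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$. For large $a$ and then large $k$, it is thus far from log-concave and has Poincaré constant at least $e^{ca^2}$. Its variance is at most $a^2+1$.

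### 3.2 Proof strategy

The proof has three parts.

**Revealing the noise backwards.** Given the noise after time $s$, the state $X_s$ still has its unconditional law $\pi_s$, so the covariance bound remains available. This gives Theorem 1(i). Martingale proofs with the usual forward filtration go back to Capitaine et al. (1997). The bound has the form of the improved Lichnerowicz inequality of Klartag (2023).

**Reducing to Lipschitz functions.** Milman (2009) showed that Lipschitz functions determine the Poincaré constant of a log-concave measure. We prove an analogue for noisy contractions. It combines the semigroup argument of Ledoux (1994) with an optional stopping argument, which replaces concavity of the isoperimetric profile.

**Shortening the horizon.** Let $K$ be the largest Poincaré constant so far. A matrix entropy argument shows that the horizon $th$ in Theorem 1(i) can effectively be replaced by $CK\log(2d)$. The resulting inequality for $K$ gives part (ii). Trace potentials are familiar from stochastic localization (Eldan, 2013), and the Poincaré inequality is applied to the square root of a related matrix field in OpenAI (2026). We use neither of these results, nor the KLS theorem.

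## 4 Certifying the convergence of MCMC algorithms

### 4.1 Methodology

We first compare two runs. If their means stay within the scale set by their variances for long enough, then their laws merge.

**Theorem 3.** *Let $\varepsilon\in(0,1/2]$ and $0\le k<T$. Let $(X_t)$ and $(X'_t)$ satisfy Assumption (A0) with the same $h$, and use the same maps at steps $k+1,\dots,T$. Suppose that $\|\Sigma_t\|,\|\Sigma_t'\|\le\sigma^2$ for $t\le T$, and that $\|m_t-m_t'\|\le\sigma$ for $k\le t\le T$. If*
$$(T-k)h\ge C\sigma^2\log^5(dT/\varepsilon),$$
*then $\mathrm{TV}(\pi_T,\pi_T')\le\varepsilon$ and $\mathcal W_2(\pi_T,\pi_T')\le\varepsilon\sigma$.*

Comparing a run with its own delayed copy gives a certificate that makes no reference to the stationary law. The condition to be checked is the following.

**(A1)** $\|\Sigma_t\|\le\sigma^2$ for $t\le T$, and $\|m_t-m_{t-1}\|\le\sigma$ for $T/2\le t\le T$.

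**Theorem 4.** *There is a universal constant $C_0$ with the following property. Let $\varepsilon\in(0,1/2]$, let Assumptions (A0) and (A1) hold, and let $F_t=F$ for all $t\ge T/2$. If*
$$Th\ge C_0\,\sigma^2\log^5(dT/\varepsilon), \tag{3}$$
*then the kernel $\mathcal N_d(F(x),hI)$ has a unique invariant law $\pi_\infty$, and*
$$\mathrm{TV}(\pi_T,\pi_\infty)\le\varepsilon,\qquad\mathcal W_2(\pi_T,\pi_\infty)\le\varepsilon\sigma.$$

The certificate is also necessary, up to the logarithmic factor.

**Proposition 1.** *Let Assumption (A0) hold with $F_t=F$ for all $t$. If $\mathcal W_2^2(\pi_\tau,\pi_\infty)\le\tau h$ for some $\tau\ge1$ and an invariant law $\pi_\infty$, then Assumption (A1) holds with $\sigma^2=9\tau h$ for every $T>2\tau$.*

The conclusion of Theorem 4 implies the hypothesis of Proposition 1 with $\tau=T$. So, if $\tau$ is the first time at which that hypothesis holds, the first $T$ satisfying (A1) and (3) lies between $\tau$ and $C\tau\log^5(d\tau/\varepsilon)$.

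The condition on the means cannot be omitted.

**Example 2.** Let $d=h=1$ and $x_j=wj(j+1)$. Let $F=0$ on $(-\infty,w]$, let $F=x_{j-1}$ on $[x_j-w,x_j+w]$ for $j\ge1$, and let $F$ have slope one elsewhere. This is a ULA step for a convex potential. Started from $x_{2T}$, the chain equals $x_{2T-t}+\xi_t$ as long as all earlier noises lie in $[-w,w]$. As $w\to\infty$, its variances up to time $T$ tend to one, while $\|m_T-m_{T-1}\|\to\infty$.

### 4.2 Statistical properties

We simulate $n$ independent pairs $(X,\bar X)$ of independent chains. Let $Z_t=X_t-\bar X_t$ for $t<T/2$, and $Z_t=X_t-\bar X_{t-1}$ for $t\ge T/2$. Define
$$v=\max_{t\le T}\big\|\mathbb E[Z_tZ_t^\top]\big\|,\qquad\hat v=\max_{t\le T}\Big\|\frac1n\sum_{i=1}^nZ_{t,i}Z_{t,i}^\top\Big\|.$$
Assumption (A1) holds with $\sigma^2=v$. Conversely, $v\le3\sigma^2$ for every $\sigma$ satisfying (A1).

**Proposition 2.** *Under Assumption (A0), the following hold:*

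*(i) $\mathbb P(\hat v\le v/2)\le\exp\{-cn/\log(2d)\}$.*

*(ii) Let $\alpha\in(0,1)$ and $\ell=\log(2dnT/\alpha)$. With probability at least $1-\alpha$, we have $\hat v\le2v+Cv(d+\ell^3)\ell/n$.*

We declare convergence if (3) holds with $\sigma^2=2\hat v$. By part (i), the probability of a false declaration is at most $\alpha$ once $n\ge C\log(2d)\log(1/\alpha)$. By part (ii), estimation costs only a constant factor once $n$ is of order $d$, up to logarithms.

### 4.3 Related methods

Without structure, certifying convergence is computationally hard (Bhatnagar et al., 2011), and no finite list of monitored statistics suffices (Matsui Smola, 2026). Assumption (A0) supplies the structure here.

The estimators of Papp and Sherlock (2022) apply to more samplers and describe the whole convergence curve. For noisy contractions, Theorem 4 can validate their reference sample. The bounds of Biswas et al. (2019) need no overdispersion, but their sharpness depends on a coupling designed by the user. Our test uses independent runs, and Proposition 1 bounds its delay.

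Altschuler and Talwar (2023) determine the worst-case mixing time of projected ULA in terms of the diameter of the domain. Salez (2025) bounds the mixing window of non-negatively curved diffusions, using the Poincaré constant of order $t$. Our bounds depend instead on the variances that the run actually attains.

## 5 Discussion

For noisy contractions, second moments control concentration and autocorrelations, and together with the means they certify convergence. Three limitations remain.

**The logarithm.** We do not know whether the factor $\log(2d)$ can be removed from Theorems 1 and 2. Removing it from Theorem 2 would generalize the KLS theorem.

**Constants.** Our constants are large, and we have not optimized the exponent in (3). The test would need sharper constants to be used as stated.

**Metropolis adjustment.** Accept-reject steps are not contractions, so MALA and random walk Metropolis are not covered. For ULA, the certificate concerns its own invariant law, and the discretization bias must be assessed separately.

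## A Analysis for Section 3

By rescaling space, we take $h=1$ in both appendices, except in the proof of Corollary 2.

### A.1 Preliminaries

Fix an integer $t\ge1$. We call a two-sided chain $X_k=F_k(X_{k-1})+\xi_k$, indexed by the integers $k\le t$, *regular* if:

- each $F_k$ is a smooth contraction with bounded derivatives of every positive order;
- for $k\le1$, all $F_k$ equal one map with Lipschitz constant $\lambda<1$.

We take the solution obtained by iterating from time $-\infty$, so that $X_k$ is a function of $(\xi_j)_{j\le k}$. Sections A.1–A.4 concern regular chains.

Write $\xi_k=B_k-B_{k-1}$ for a two-sided Brownian motion $B$, and interpolate by
$$X_s=F_k(X_{k-1})+B_s-B_{k-1},\qquad k-1<s\le k.$$
The law $\pi_s$ of $X_s$ is absolutely continuous, and $\operatorname{Cov}(X_s)\preceq\operatorname{Cov}(X_{\lceil s\rceil})$.

For $r\le s$ we have $X_s=\phi_{r,s}(X_r)$, where $\phi_{r,s}$ is a random contraction determined by the increments of $B$ on $[r,s]$. Define
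$$J_{r,s}=\nabla\phi_{r,s}(X_r),\qquad P_{r,s}f(x)=\mathbb Ef(\phi_{r,s}(x)),$$
and let $\mathcal G_r$ be the $\sigma$-field generated by the increments of $B$ after time $r$. Then $\|J_{r,s}\|\le1$, and $X_r$ is independent of $\mathcal G_r$. Taking suprema over real $s\le t$, let
$$\sigma^2=\sup_s\|\operatorname{Cov}(X_s)\|,\qquad K=\sup_sC_P(\pi_s),\qquad K_1=\sup_s\sup_{g\ \text{1-Lipschitz}}\operatorname{Var}g(X_s).$$

The vector $X_s$ is a limit of functions of finitely many standard Gaussians, with squared Lipschitz constants at most $t+(1-\lambda^2)^{-1}$. The Gaussian Poincaré inequality thus gives $K<\infty$.

The following local inequalities are standard.

**Lemma 1.** *Let $L=s-r>0$, let $Y=\phi_{r,s}(x)$, and let $f$ be Lipschitz. Then:*

*(i) $\operatorname{Var}f(Y)\le L\,\mathbb E\|\nabla f(Y)\|^2$ and $\mathbb E|f(Y)-\mathbb Ef(Y)|\le\sqrt{2L}\,\mathbb E\|\nabla f(Y)\|$.*

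*(ii) $L\|\nabla P_{r,s}f(x)\|^2\le\operatorname{Var}f(Y)$.*

*Proof.* By mollification, we may take $f$ smooth. By Cauchy–Schwarz, $Y$ is a $\sqrt L$-Lipschitz function of the standardized increments of $B$ over the partition of $[r,s]$ by the integers. Part (i) then follows from the Gaussian Poincaré inequality and its $L^1$ form, whose constant is less than $\sqrt2$ (Pisier, 1986).

For part (ii), Itô's formula gives
$$\operatorname{Var}f(Y)=\int_r^s\mathbb E\|(\nabla P_{u,s}f)(\phi_{r,u}(x))\|^2\,\mathrm du.$$
Since $\nabla P_{r,s}f(x)=\mathbb E[\nabla\phi_{r,u}(x)^\top(\nabla P_{u,s}f)(\phi_{r,u}(x))]$, the integrand is at least $\|\nabla P_{r,s}f(x)\|^2$. ∎

### A.2 The variance due to recent noise

**Lemma 2.** *Let $a<b\le t$, and let $g$ be smooth with bounded gradient. Then*
$$\operatorname{Var}\mathbb E[g(X_b)\mid\mathcal G_a]\le2\sigma\sqrt{b-a}\;\mathbb E\|\nabla g(X_b)\|^2.$$

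*Proof.* The derivative of $g(X_b)$ with respect to the noise at time $r$ is $J_{r,b}^\top\nabla g(X_b)$. The Clark–Ocone formula for the time-reversed Brownian motion therefore gives
$$A:=\operatorname{Var}\mathbb E[g(X_b)\mid\mathcal G_a]=\int_a^b\mathbb E\|z_r\|^2\,\mathrm dr,\qquad z_r=\mathbb E[J_{r,b}^\top\nabla g(X_b)\mid\mathcal G_r]. \tag{4}$$
Let $\bar J_{r,s}=\mathbb E[J_{r,s}\mid\mathcal G_r]$. The same formula, applied to $\langle\theta,X_s\rangle$ for a deterministic $\theta$, gives
$$\int_a^s\mathbb E\|\bar J_{r,s}^\top\theta\|^2\,\mathrm dr\le\sigma^2\|\theta\|^2. \tag{5}$$

Define $w_s=\int_a^sJ_{r,s}z_r\,\mathrm dr$. Since $z_r$ is $\mathcal G_r$-measurable, (4) can be written as
$$A=\mathbb E\langle\nabla g(X_b),w_b\rangle. \tag{6}$$
Between integer times, $\dot w_s=z_s$. At an integer time, $w$ is multiplied by a matrix of norm at most one. Hence, pathwise,
$$\|w_b\|^2\le2\int_a^b\langle z_s,w_s\rangle\,\mathrm ds.$$

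For $r<s$, both $z_r$ and $z_s$ are $\mathcal G_r$-measurable. Therefore
$$\mathbb E\langle z_s,w_s\rangle=\int_a^s\mathbb E\langle\bar J_{r,s}^\top z_s,z_r\rangle\,\mathrm dr\le A^{1/2}\Big(\int_a^s\mathbb E\|\bar J_{r,s}^\top z_s\|^2\,\mathrm dr\Big)^{1/2}.$$
The matrix $\bar J_{r,s}$ depends only on the increments of $B$ on $[r,s]$, so it is independent of $z_s$. By (5), the last integral is at most $\sigma^2\mathbb E\|z_s\|^2$. It follows that
$$\mathbb E\|w_b\|^2\le2\sigma A^{1/2}\int_a^b(\mathbb E\|z_s\|^2)^{1/2}\,\mathrm ds\le2\sigma\sqrt{b-a}\,A.$$
By (6), $A^2\le\mathbb E\|\nabla g(X_b)\|^2\cdot2\sigma\sqrt{b-a}\,A$, which proves the claim. ∎

### A.3 Reduction to Lipschitz functions

**Lemma 3.** *It holds that $K\le128K_1$.*

*Proof.* Let $f$ be Lipschitz with values in $[0,1]$, let $s\le t$, and put $L=4K_1$. By Lemma 1(ii), $P_{s-L,s}f$ is $(4L)^{-1/2}$-Lipschitz. Its standard deviation under $\pi_{s-L}$ is thus at most $1/4$. Applying Lemma 1(i) conditionally on $X_{s-L}$, we obtain
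$$\mathbb E|f(X_s)-\mathbb Ef(X_s)|\le\sqrt{8K_1}\,\mathbb E\|\nabla f(X_s)\|+\tfrac14. \tag{7}$$

Fix $b\le t$ and a closed set $D$ with $p=\pi_b(D)\in(0,1)$. As $r$ decreases from $b$ to $-\infty$, the process $p_r=\mathbb P(X_b\in D\mid\mathcal G_r)$ is a martingale in a Brownian filtration. It is therefore continuous, and it runs from $p$ to $\mathbf 1_D(X_b)$. Let $\tau$ be the largest $r\le b$ with $p_r=1/2$, and let $E$ be the event that such an $r$ exists. By optional stopping,
$$\mathbb P(E)=2\min(p,1-p).$$

On $E$, condition on $\mathcal G_\tau$. This fixes $\tau$ and the contraction $\phi_{\tau,b}$. By the strong Markov property of the reversed Brownian motion, $X_\tau$ has conditional law $\pi_\tau$.

Let $f_\eta=(1-\operatorname{dist}(\cdot,D)/\eta)_+$. The gradient of $f_\eta\circ\phi_{\tau,b}$ has norm at most $1/\eta$, and it vanishes almost everywhere on the sets where this function equals $0$ or $1$. We apply (7) to it at time $\tau$ and integrate over $E$:
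$$\mathbb E\Big[\mathbf 1_E\Big(\big|f_\eta(X_b)-\mathbb E[f_\eta(X_b)\mid\mathcal G_\tau]\big|-\tfrac14\Big)\Big]\le\frac{\sqrt{8K_1}}\eta\,\mathbb P\big(0<\operatorname{dist}(X_b,D)<\eta\big).$$

As $\eta\to0$, the left side tends to $\mathbb P(E)/4$, because $p_\tau=1/2$. The Minkowski boundary measure of $D$ under $\pi_b$ is therefore at least $\kappa\min(p,1-p)$, with $\kappa=(32K_1)^{-1/2}$. Cheeger's inequality (e.g. Bobkov and Houdré, 1997) gives $C_P(\pi_b)\le4/\kappa^2=128K_1$. ∎

### A.4 Shortening the horizon

**Lemma 4.** *For all $\gamma,\delta\in(0,1)$,*
$$K_1\le2\sigma\sqrt{K/\gamma}+96\sigma^2+8\gamma K\log(1+1/\delta)+2d\delta K.$$

*Proof.* Fix $b\le t$ and a 1-Lipschitz function $g$. By mollification, we may assume that its derivatives of every positive order are bounded.

We average out a fraction $\gamma$ of the noise. Write $B=\sqrt{1-\gamma}\,W+\sqrt\gamma\,W'$ for independent Brownian motions $W,W'$, and for $s\le b$ let
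$$g_s(x)=\mathbb E[g(\phi_{s,b}(x))\mid W].$$
This is a random 1-Lipschitz function that depends only on the increments of $W$ after time $s$. In particular, it is independent of the chain up to time $s$. Its derivatives of every positive order are bounded, locally uniformly in $s$, which justifies the calculus below. Define the deterministic matrix fields
$$Q_s(x)=\mathbb E[\nabla g_s(x)\nabla g_s(x)^\top],\qquad S_s(x)=(Q_s(x)+\delta I)^{1/2},$$
the mean $\bar S_s=\mathbb ES_s(X_s)$, and the scalars
$$e_s=\mathbb E\|\nabla g_s(X_s)\|^2,\qquad H_s=\mathbb E\|\nabla^2g_s(X_s)\|_F^2,\qquad v_s=\mathbb E\|S_s(X_s)-\bar S_s\|_F^2.$$
Note that $e_s=\mathbb E\operatorname{Tr}Q_s(X_s)\le1$.

**Step 1: evolution.** Let $k=\min(\lceil s\rceil,b)$. Then $g_s$ is obtained by applying $e^{\gamma(k-s)\Delta/2}$ to $g_k$ and translating by $\sqrt{1-\gamma}\,(W_k-W_s)$. Hence
$$\mathbb E[g_s^2]=e^{(1-\gamma)(k-s)\Delta/2}\,\mathbb E\big[(e^{\gamma(k-s)\Delta/2}g_k)^2\big],$$
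and the analogous formula holds for $\mathbb E[\partial_ig_s\,\partial_jg_s]$. Differentiating gives, between integer times,
$$(\partial_s+\tfrac12\Delta)\,\mathbb E[g_s^2]=\gamma\operatorname{Tr}Q_s,\qquad(\partial_s+\tfrac12\Delta)\,Q_s=\gamma\,\mathbb E[(\nabla^2g_s)^2]\succeq0. \tag{8}$$

At an integer $k<b$, we have $g_k=g_{k+}\circ F_{k+1}$ and $X_{k+}=F_{k+1}(X_k)$. So $g_s(X_s)$ does not jump, and $Q_k(X_k)=G^\top Q_{k+}(X_{k+})G$ with $\|G\|\le1$. The ordered eigenvalues of $Q_s(X_s)$ can therefore only jump upwards as $s$ increases.

Itô's formula now shows that $e_s$ is nondecreasing and that, for $a<b$,
$$\operatorname{Var}g(X_b)=\operatorname{Var}g_a(X_a)+\gamma\int_a^be_s\,\mathrm ds,\qquad\gamma\int_a^bH_s\,\mathrm ds\le1. \tag{9}$$

**Step 2: the field $S_s$ is nearly constant on average.** Let $\Phi(q)=\int_0^q\log(1+u/\delta)\,\mathrm du$, which is nonnegative and increasing on $[0,\infty)$. At a given point, work in an eigenbasis of $Q_s$, and let $y_j$ be the eigenvalues of $Q_s+\delta I$.

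Since $\Phi'(Q_s)\succeq0$, equation (8) and the divided-difference formula for the second derivative of a trace function give
$$(\partial_s+\tfrac12\Delta)\operatorname{Tr}\Phi(Q_s)\ge\frac12\sum_{i,j,l}\frac{\log y_j-\log y_l}{y_j-y_l}(\partial_iQ_s)_{jl}^2\ge2\sum_i\|\partial_iS_s\|_F^2.$$
The second inequality uses
$$\frac{\log y-\log y'}{y-y'}\ge\frac4{(\sqrt y+\sqrt{y'})^2},\qquad(\partial_iS_s)_{jl}=\frac{(\partial_iQ_s)_{jl}}{\sqrt{y_j}+\sqrt{y_l}}.$$

By the Poincaré inequality for each entry of $S_s$, the function $\mathbb E\operatorname{Tr}\Phi(Q_s(X_s))$ has derivative at least $2v_s/K$ between integer times. It is nonnegative, and its jumps are upwards. At $s=b$ it equals $\mathbb E\Phi(\|\nabla g(X_b)\|^2)\le\log(1+1/\delta)$. Hence
$$\int_a^bv_s\,\mathrm ds\le\tfrac12K\log(1+1/\delta). \tag{10}$$

**Step 3: a nearly constant field loses energy.** Let $L=8\sigma^2$ and $r=s-L$. We claim that
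$$e_s\le\frac2\gamma(e_s-e_r)+4LH_s+8v_s+d\delta. \tag{11}$$

Let $\mathcal H$ be generated by $X_r$ and the increments of $W$ after time $s$, and let $U=J_{r,s}^\top\nabla g_s(X_s)$. Given $\mathcal H$, the vector $U$ is a function of finitely many increments of $B$ on $[r,s]$. Conditioning further on the corresponding increments of $W$ gives $\nabla g_r(X_r)$. By the Hermite expansion, this multiplies the conditional variance by at most $1-\gamma$. With $\bar U=\mathbb E[U\mid\mathcal H]$ and $\mathbb E\|U\|^2\le e_s$, we obtain $e_r\le\gamma\,\mathbb E\|\bar U\|^2+(1-\gamma)e_s$. Equivalently,
$$\mathbb E\|\bar U\|^2\ge e_s-(e_s-e_r)/\gamma. \tag{12}$$

For an upper bound, let $M=\mathbb E[J_{r,s}\mid X_r]$ and $u=\mathbb E[\nabla g_s(X_s)\mid\mathcal H]$. Then
$$\bar U=M^\top u+\mathbb E[J_{r,s}^\top(\nabla g_s(X_s)-u)\mid\mathcal H].$$
By Lemma 1(i), applied to each coordinate of $\nabla g_s$, the second term has mean square at most $LH_s$.

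For the first term, we use Jensen's inequality, the independence of $g_s$ from $(M,X_s)$, and $\|M\|\le1$:
$$\mathbb E\|M^\top u\|^2\le\mathbb E\operatorname{Tr}\big(M^\top Q_s(X_s)M\big)\le\mathbb E\|S_s(X_s)M\|_F^2\le2v_s+2\,\mathbb E\|\bar S_sM\|_F^2.$$
Lemma 1(ii), applied to linear functions, gives $\mathbb E[MM^\top]\preceq(\sigma^2/L)I=I/8$. Since $\bar S_s$ is deterministic and $\|\bar S_s\|_F^2\le e_s+d\delta$, we conclude that
$$\mathbb E\|\bar U\|^2\le2LH_s+4v_s+\tfrac12(e_s+d\delta).$$
Together with (12), this proves (11).

Now $\int_a^b(e_s-e_{s-L})\,\mathrm ds\le L$. Integrating (11) and using (9) and (10) therefore gives
$$\int_a^be_s\,\mathrm ds\le\frac{48\sigma^2}\gamma+4K\log(1+1/\delta)+d\delta(b-a). \tag{13}$$

**Step 4: conclusion.** Take $b-a=K/\gamma$, and condition $g_a(X_a)$ on the increments of $W$ after time $a$. The expected conditional variance is at most $Ke_a$. By monotonicity, $Ke_a\le\gamma\int_a^be_s\,\mathrm ds$.

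The conditional mean is a conditional expectation of $\mathbb E[g(X_b)\mid\mathcal G_a]$. By Lemma 2, its variance is at most $2\sigma\sqrt{K/\gamma}$. So (9) gives
$$\operatorname{Var}g(X_b)\le2\sigma\sqrt{K/\gamma}+2\gamma\int_a^be_s\,\mathrm ds.$$
Substituting (13) and taking the supremum over $g$ and $b$ completes the proof. ∎

We now choose $\delta=1/(1024d)$ and $1/\gamma=4096\log(1+1024d)$. The last two terms in Lemma 4 then sum to $K/256$. Since $K<\infty$, Lemma 3 yields $K/256\le2\sigma\sqrt{K/\gamma}+96\sigma^2$. Every regular chain therefore satisfies
$$K\le C\sigma^2\log(2d). \tag{14}$$

### A.5 Proofs of Theorems 1 and 2

**Theorem 1.** Replace $F_k$ by the constant map with value $F_1(X_0)$ for all $k\le1$. This leaves $X_1,\dots,X_t$ unchanged. Next, mollify $F_2,\dots,F_t$ with uniform error at most $\eta$. The resulting chain is regular, and each of $X_1,\dots,X_t$ moves by at most $t\eta$, so its parameter $\sigma$ tends to $\sigma_t$ as $\eta\to0$.

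Since $X_t$ is $\mathcal G_0$-measurable, Lemma 2 with $(a,b)=(0,t)$ gives part (i) for the regular chain. Inequality (14) gives part (ii). Both pass to the limit $\eta\to0$ by lower semicontinuity. ∎

**Theorem 2.** For $\lambda<1$, let $\tilde F$ be a mollification of $F$ with uniform error at most $1-\lambda$. Let $(X_k)$ be a two-sided stationary $F$-chain with law $\pi_\infty$. Let $(X_k^\lambda)$ be the stationary regular chain with map $\lambda\tilde F$ and the same noise. Then
$$\|X_k^\lambda-X_k\|\le\lambda\|X_{k-1}^\lambda-X_{k-1}\|+(1-\lambda)(1+\|F(X_{k-1})\|).$$

Iterating bounds $\|X_0^\lambda-X_0\|$ by a convex combination of identically distributed square-integrable variables. The variables $\|X_0^\lambda\|^2$ are therefore uniformly integrable.

Every weak limit point of the law of $X_0^\lambda$ as $\lambda\to1$ is invariant for $P$. The invariant law is unique because the transition density is positive. So these laws converge to $\pi_\infty$, together with their covariances, and (14) passes to the limit. The lower bound follows by testing linear functions. ∎

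### A.6 Proofs of Corollaries 1 and 2

**Lemma 5.** *Let $P(x,\cdot)=\mathcal N_d(F(x),I)$ for a contraction $F$, and let $\mu$ be absolutely continuous with $C_P(\mu)\le K$. For all $f\in L^2(\mu P)$ and all probability measures $\nu$,*
$$\operatorname{Var}_\mu Pf\le\frac K{K+1}\operatorname{Var}_{\mu P}f,\qquad\chi^2(\nu P\mid\mu P)\le\frac K{K+1}\,\chi^2(\nu\mid\mu).$$

*Proof.* For bounded $f$, Gaussian integration by parts and Cauchy–Schwarz give $\|\nabla Pf\|^2\le P(f^2)-(Pf)^2$ almost everywhere. So $\operatorname{Var}_\mu Pf\le K(\operatorname{Var}_{\mu P}f-\operatorname{Var}_\mu Pf)$. The first claim follows by density, and the second is its dual. ∎

**Corollary 1.** The lower bound follows from Lemma 5, Theorem 2 and $\|\Sigma_\infty\|\ge1$. For the upper bound, let $f$ be the coordinate along a leading unit eigenvector of $\Sigma_\infty$. Then $\operatorname{Var}f=\|\Sigma_\infty\|$ and $\operatorname{Var}Pf=\|\Sigma_\infty\|-1$. ∎

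**Corollary 2.** Let $h=t/N$, let $F_k$ be the flow of $\dot x=b_s(x)$ over $[(k-1)h,kh]$, and drive the discrete chain with the increments of $B$. Monotonicity makes each $F_k$ a contraction.

By Grönwall's inequality, one step differs from the diffusion by $O(h^{3/2})$ in $L^2$. Contractions do not amplify these errors, so the total error is $O(h^{1/2})$ uniformly on the grid. We apply Theorem 1 and let $N\to\infty$. ∎

## B Analysis for Section 4

### B.1 Proof of Theorem 3

We connect the two runs by a sequence of intermediate runs. Their variances might become large, so we insert extra contractions that control them and rarely affect the original runs. The construction resembles the outlier removal of Dunagan and Vempala (2004).

Let $\ell=\log(dT/\varepsilon)\ge\log(2d)$. By taking the constant in the theorem large, we may assume $1\le\sigma^2\le T$. Let $X$ and $X'$ be independent up to time $k$, and drive all chains below with the same noise afterwards.

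**Tails.** Fix a large constant $A$. By Theorem 1(ii) and (2), there is a radius $r=C_A\sigma\ell^{3/2}\ge\sigma$ such that, for all unit vectors $\theta$ and all $k<t\le T$,
$$\mathbb P\big(|\langle\theta,F_t(X_{t-1})-m_t\rangle|>r\big)\le e^{-A\ell}. \tag{15}$$
We may take the same bound to hold with $X'_{t-1}$ in place of $X_{t-1}$, because $\|m_t'-m_t\|\le\sigma$.

**Intermediate runs.** The variable $\|X_k-X_k'\|$ has mean at most $\sqrt{3dT}$ and is a $\sqrt{2T}$-Lipschitz function of the noise. By Gaussian concentration, there is an integer $N\le C\sqrt{dT}$ with
$$\mathbb E\exp(\|X_k-X_k'\|^2/N^2)\le2. \tag{16}$$
For $j=0,\dots,N$, let
$$Y_k^j=(1-j/N)X_k+(j/N)X_k',\qquad Y_t^j=R_t(F_t(Y_{t-1}^j))+\xi_t\quad(t>k).$$
We construct deterministic contractions $R_t$, common to all $j$, such that
$$\mathbb E\langle\theta,Y_t^j-m_t\rangle^2\le3r^2\quad\text{for all }j\text{ and all unit vectors }\theta. \tag{17}$$

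This holds at $t=k$. Suppose that it holds at $t-1$, and put $U^j=F_t(Y^j_{t-1})$. Comparing $U^j$ with $F_t(X_{t-1})$ gives
$$\big(\mathbb E\|U^j-m_t\|^2\big)^{1/2}\le r\sqrt{3d}+2\sigma\sqrt d\le4r\sqrt d.$$

As long as some $j$ and some unit vector $\theta$ satisfy $\mathbb E\langle\theta,U^j-m_t\rangle^2>2r^2$, we project all the $U^i$ onto the slab $\{y:|\langle\theta,y-m_t\rangle|\le r\}$. Each projection lowers $\sum_i\mathbb E\|U^i-m_t\|^2$ by at least $r^2$. The procedure therefore stops after at most $16(N+1)d$ projections.

Let $R_t$ be their composition. It is deterministic because the slabs depend only on laws. Adding the noise gives (17), since $2r^2+1\le3r^2$.

**Neighbouring runs merge.** After time $k$, each $Y^j$ is the first block of a noisy contraction in $\mathbb R^{2d}$. That chain equals $(X_t,X_t')$ up to time $k$. At step $k+1$ it uses the contraction
$$(x,x')\mapsto\big(R_{k+1}F_{k+1}((1-j/N)x+(j/N)x'),\,0\big),$$
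and later it uses $(y,y')\mapsto(R_tF_t(y),0)$. Its covariances are at most $3r^2I$. By Theorem 1(ii), the law $\nu_t^j$ of $Y_t^j$ has Poincaré constant at most $K'=C_A'\sigma^2\ell^4$ for $k<t\le T$.

We have $\chi^2(\mathcal N_d(x,I)\mid\mathcal N_d(y,I))=e^{\|x-y\|^2}-1$. Joint convexity and (16) thus give $\chi^2(\nu_{k+1}^{j+1}\mid\nu_{k+1}^j)\le1$. All the $Y^j$ use the same kernels, so Lemma 5 yields
$$\mathrm{TV}(\nu_T^{j+1},\nu_T^j)\le\exp\Big(-\frac{T-k-1}{2(K'+1)}\Big).$$

**Conclusion.** The runs $Y^0$ and $X$ coincide unless some $F_t(X_{t-1})$ lies outside one of the slabs defining $R_t$. The same holds for $Y^N$ and $X'$. By (15),
$$\mathrm{TV}(\pi_T,\pi_T')\le N\exp\Big(-\frac{T-k-1}{2(K'+1)}\Big)+32T(N+1)d\,e^{-A\ell}.$$
Given any constant $A'$, this is at most $e^{-A'\ell}$ if we first take $A$ large and then take the constant in $T-k\ge C\sigma^2\ell^5$ large.

Finally, Gaussian concentration shows that $\|X_T-m_T\|$ and $\|X_T'-m_T\|$ have $L^4$ norms at most $C\sqrt{dT}$. A maximal coupling and Cauchy–Schwarz give
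$$\mathcal W_2^2(\pi_T,\pi_T')\le CdT\,\mathrm{TV}(\pi_T,\pi_T')^{1/2}.$$
Since $\sigma\ge1$, a large enough $A'$ proves both claims. ∎

### B.2 Proofs of Theorem 4 and Proposition 1

We use two elementary facts. Driving two chains with the same noise shows that the kernel does not increase $\mathcal W_2$. Also, the maps $\mu\mapsto\mathbb E_\mu X$ and $\mu\mapsto\|\operatorname{Cov}(\mu)\|^{1/2}$ are 1-Lipschitz for $\mathcal W_2$.

**Theorem 4.** Since $\sigma\ge1$, taking $C_0$ large ensures that $T\ge e^5$. The function $u\mapsto u/\log^5(du/\varepsilon)$ is then increasing on $[T,\infty)$, so (3) holds with any $u\ge T$ in place of $T$.

Define a delayed chain by taking $F_1'$ and $F_2'$ constant with value $F_1(X_0)$, and $F_t'=F_{t-1}$ for $t\ge3$. It satisfies (A0), and $\pi_t'=\pi_{t-1}$ for $t\ge2$. Both chains use $F$ after time $k=\lceil T/2\rceil$.

We prove by induction that, for all $u\ge T$,
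$$\mathcal W_2(\pi_u,\pi_{u-1})\le\varepsilon\sigma/u^2,\qquad\mathrm{TV}(\pi_u,\pi_{u-1})\le\varepsilon/u^2. \tag{18}$$
Suppose that (18) holds at the times $T,\dots,u-1$, which is vacuous for $u=T$. For $T<t\le u$, we then have $\mathcal W_2(\pi_t,\pi_{t-1})\le\varepsilon\sigma/(t-1)^2$, and so $\mathcal W_2(\pi_t,\pi_T)\le\sigma$.

Hence $\|\Sigma_t\|\le4\sigma^2$ for all $t\le u$, and $\|m_t-m_{t-1}\|\le\sigma$ for $k\le t\le u$. Moreover, $u-k\ge u/3$. For large $C_0$, Theorem 3 therefore applies with horizon $u$, scale $2\sigma$ and accuracy $\varepsilon/(2u^2)$. This gives (18) at time $u$.

Summing (18) shows that $(\pi_u)$ converges in both distances, and that its limit satisfies the stated bounds. The limit is invariant. It is the only invariant law because the transition density is positive. ∎

**Proposition 1.** For $t\le\tau$, we have $\|\Sigma_t\|\le\tau$. For $s,t\ge\tau$, the triangle inequality through $\pi_\infty$ gives $\mathcal W_2(\pi_s,\pi_t)\le2\sqrt\tau$. So, for $t>\tau$, we have $\|\Sigma_t\|\le9\tau$ and $\|m_t-m_{t-1}\|\le2\sqrt\tau$. ∎

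### B.3 Proof of Proposition 2

We have $\sigma_T^2\le v$, and Poincaré constants are subadditive under convolution. By Theorem 1(ii), the law of each $Z_t$ has Poincaré constant at most $Cv\log(2d)$.

**Claim (i).** Choose $t$ and a unit vector $\theta$ such that $Y=\langle\theta,Z_t\rangle$ has $\mathbb EY^2=v$. The Poincaré inequality applied to $Y^2$ gives $\mathbb EY^4\le Cv^2\log(2d)$. The lower-tail inequality for averages of nonnegative variables (Maurer, 2003) then gives
$$\mathbb P(\hat v\le v/2)\le\mathbb P\Big(\frac1n\sum_{i=1}^nY_i^2\le v/2\Big)\le\exp\Big(-\frac{nv^2}{8\,\mathbb EY^4}\Big)\le\exp\Big(-\frac{cn}{\log(2d)}\Big).$$

**Claim (ii).** By (2) and a union bound, all the $\|Z_{t,i}\|^2$ are at most $R=Cv(d+\ell^3)$ with probability at least $1-\alpha/2$.

For independent matrices $0\preceq A_i\preceq RI$, the matrix Chernoff bound (Tropp, 2012) gives
$$\mathbb P\Big(\Big\|\sum_iA_i\Big\|>(e-1)\Big\|\sum_i\mathbb EA_i\Big\|+R\ell\Big)\le de^{-\ell}.$$
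We apply this to $A_i=Z_{t,i}Z_{t,i}^\top\mathbf 1\{\|Z_{t,i}\|^2\le R\}$ and take a union bound over $1\le t\le T$. This gives $\hat v\le2v+R\ell/n$ with probability at least $1-\alpha$. ∎
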